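# On the union of the Type 3 triangle and quadrilateral closures in mixed integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the two-row relaxation of a mixed integer program, the Type 3 triangle closure and the quadrilateral closure are in general incomparable, and their intersection is the integer hull. We prove that their union is exactly the Type 2 triangle closure. In particular, the union is convex. This holds for every feasible mixed integer program with two integer variables whose linear relaxation is a pointed rational polyhedron. It follows from a theorem for any number of integer variables: if a point is not cut off by any maximal lattice-free set with two integer points on a facet, then all maximal lattice-free sets that cut it off contain the same integer points. For two integer variables we describe the points that Type 2 triangles fail to cut off. We deduce that the Type 2 triangle and quadrilateral closures can be computed in polynomial time, both for the two-row relaxation and in fixed dimension.

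## 1 Introduction

Two rows of a simplex tableau give rise to the model

$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^2,\quad s\in\mathbb R^k_+, \tag{1}$$

of Andersen, Louveaux, Weismantel and Wolsey [1]. Here $f\in\mathbb Q^2\setminus\mathbb Z^2$ and $r^1,\dots,r^k\in\mathbb Q^2\setminus\{0\}$. The nontrivial facets of its integer hull come from splits, three types of triangles, and quadrilaterals.

Basu, Bonami, Cornuéjols and Margot [5] compared the strength of these families. Awate, Cornuéjols, Guenin and Tunçel [3] then found all the inclusions among the five closures. The Type 3 triangle and quadrilateral closures are incomparable. Both lie in the Type 2 triangle closure, which is within a factor $1.5$ of the integer hull. Approximation results for more rows are in [2].

In [3] these inclusions are presented as a lattice. The meet of the Type 3 triangle and quadrilateral closures is the integer hull. We ask about their join: *if a point satisfies all Type 2 triangle inequalities, can it violate both a Type 3 triangle inequality and a quadrilateral inequality?* We show that it cannot.

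### 1.1 Lattice-free sets and their closures

A *lattice-free set* is a full-dimensional closed convex subset of $\mathbb R^n$ whose interior avoids $\mathbb Z^n$. We use the following facts [17], [6]. Each lattice-free set lies in an inclusion-wise maximal one. A lattice-free set is maximal exactly when it is a polyhedron with an integer point in the relative interior of every facet. In that case its recession cone is a linear space.

In the plane the maximal sets fall into five families [17], [12].

- *Splits* are strips between consecutive parallel lattice lines.
- *Type 1 triangles* have integer vertices and one integer point inside each edge.
- *Type 2 triangles* have a fractional vertex, one integer point inside each of the two edges at that vertex, and two or more integer points on the remaining edge.
- *Type 3 triangles* contain three integer points in all, one inside each edge.
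- *Quadrilaterals* contain four integer points in all, one inside each edge.

We write $\triangle_2,\triangle_3,\square$ for the last three families. We call a maximal lattice-free set *degenerate* if one of its facets contains at least two integer points. In the plane, the degenerate sets are those of the first three families.

Throughout, $n\ge2$, and $P\subseteq\mathbb R^n\times\mathbb R^k$ is a pointed rational polyhedron that meets $\mathbb Z^n\times\mathbb R^k$. Let $\pi$ be the projection onto $\mathbb R^n$. For $Y\subseteq\mathbb R^n$ put

$$H(Y):=\overline{\operatorname{conv}}\,\{p\in P:\pi(p)\in Y\}.$$

By Meyer's theorem [18], the integer hull $\mathrm R(P):=H(\mathbb Z^n)$ is a rational polyhedron with the same recession cone as $P$. A maximal lattice-free set $B$ *cuts off* $p\in P$ if $p\notin H(\mathbb R^n\setminus\operatorname{int}B)$. The *closure* $\mathcal L(P)$ of a family $\mathcal L$ consists of the points of $P$ that no member of $\mathcal L$ cuts off.

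If $P$ is the linear relaxation of (1), identified with $\mathbb R^k_+$, these are the closures studied in [3]. Indeed, if $f\in\operatorname{int}B$, then $H(\mathbb R^2\setminus\operatorname{int}B)$ is given by the intersection cut $\sum_j\psi_B(r^j)s_j\ge1$, where $\psi_B$ is the gauge of $B-f$. Otherwise it is all of $P$. Assuming feasibility loses nothing here: if (1) is infeasible, some split cut reads $0\geq1$, and the closures of $\triangle_2,\triangle_3,\square$ are empty by [3].

### 1.2 Pinwheels and forks

Let $n=2$. Two affine functions $(u,v)$ are *lattice coordinates* if they map $\mathbb Z^2$ bijectively onto itself. They define the *fork*

$$W(u,v):=\{u\ge1\}\cup\{u\le0,\ v\le0\}\cup\{u\le0,\ v\ge1\}.$$

This is the disjunction obtained by branching on $u$, and then on $v$ in one of the two children.

For $m\in\{3,4\}$, consider the sequence

$$(y_1,y_2,y_3)=(u,\,v,\,1-u-v)\quad\text{or}\quad(y_1,y_2,y_3,y_4)=(u,\,v,\,1-u,\,1-v),$$

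with indices taken modulo $m$. Any two consecutive terms are lattice coordinates. The associated *$m$-pinwheel* is

$$X:=C_1\cup\dots\cup C_m,\qquad C_i:=\{y_i\ge1,\ y_{i-1}\le0\}.$$

Thus a 4-pinwheel is obtained by branching on both $u$ and $v$. The *forks of $X$* are the $m$ sets $W_i:=W(y_i,y_{i+1})$. We define

$$F(X):=\bigcap_{i=1}^mH(W_i),\qquad \operatorname{cap}(X):=F(X)\setminus H(X).$$

The link between planar lattice-free sets and such disjunctions goes back to Dash, Dey and Günlük [10]. The forks of $X$ are a disjunctive version of the "fixed triangles" that [3] associates with a Type 3 triangle or a quadrilateral.

### 1.3 The main results

**Theorem 1.1.** *For $n=2$,*
$$\triangle_3(P)\cup\square(P)=\triangle_2(P).$$

Neither set on the left need contain the other (Example 5.4). Together with the known identity $\triangle_3(P)\cap\square(P)=\mathrm R(P)$, the theorem gives a dichotomy. For any objective, one of the two richer families is as good as the integer hull, and the other adds nothing to Type 2 triangles. This remains true under arbitrary convex side constraints.

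**Corollary 1.2.** *Let $n=2$, let $S\subseteq\mathbb R^{2+k}$ be convex, and let $\varphi:S\to\mathbb R$ be convex. Put $\operatorname{val}(C):=\inf\{\varphi(p):p\in S\cap C\}$. Then*
$$\min\{\operatorname{val}(\triangle_3(P)),\operatorname{val}(\square(P))\}=\operatorname{val}(\triangle_2(P)),$$
$$\max\{\operatorname{val}(\triangle_3(P)),\operatorname{val}(\square(P))\}=\operatorname{val}(\mathrm R(P)).$$

In [3], relaxations of (1) are compared through $\rho[C_1,C_2]:=\inf\{1/\alpha:\alpha>0,\ \alpha C_2\supseteq C_1\}$.

**Corollary 1.3.** *For every feasible instance $P$ of (1),*
$$\rho[\triangle_2(P),\square(P)]=\rho[\triangle_3(P),\mathrm R(P)],\qquad \rho[\triangle_2(P),\triangle_3(P)]=\rho[\square(P),\mathrm R(P)],$$
*and $\rho[\triangle_2(P),\mathrm R(P)]$ is the larger of these two numbers. The seven worst-case ratios left undetermined in [3, Table 2] take at most two distinct values.*

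Theorem 1.1 comes from a statement that needs no classification of lattice-free sets.

**Theorem 1.4.** *Let $n\ge2$, and suppose that no degenerate set cuts off $p\in P$. Then all maximal lattice-free sets that cut off $p$ contain the same integer points.*

In the plane we can say exactly which points the Type 2 triangles miss.

**Theorem 1.5.** *For $n=2$, the set $\triangle_2(P)\setminus\mathrm R(P)$ is the disjoint union of the sets $\operatorname{cap}(X)$ over all pinwheels $X$.*

So once a point violates a pinwheel, three or four forks decide whether it satisfies all Type 2 triangle inequalities. This gives a local certificate of global optimality.

**Corollary 1.6.** *Let $n=2$, and let $\operatorname{val}(C)$ be the infimum of a fixed linear function over $C$. Then $\operatorname{val}(\triangle_2(P))<\operatorname{val}(\mathrm R(P))$ if and only if some pinwheel $X$ has $\operatorname{val}(F(X))<\operatorname{val}(H(X))$. For every such $X$,*
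$$\operatorname{val}(F(X))=\operatorname{val}(\triangle_2(P)),\qquad \operatorname{val}(H(X))=\operatorname{val}(\mathrm R(P)).$$

Our last result is algorithmic.

**Theorem 1.7.** *Let $n=2$. Inequality descriptions of $\triangle_2(P)$ and $\square(P)$ can be computed in time polynomial in the binary size of the input in each of the following cases:*

1. *$P$ is the relaxation of (1), with $k$ part of the input;*
2. *$P$ is given by linear inequalities and $k$ is fixed.*

*In these cases both closures have polynomially many facets.*

For (1), Basu, Hildebrand and Köppe [7] proved that the triangle closure, which equals $\triangle_3(P)$, has polynomially many facets. Dash, Günlük and Morán [11] proved that the quadrilateral closure of (1) is a polyhedron, answering a question from [5]. We know of no earlier polynomial bound for $\square(P)$ or $\triangle_2(P)$. Case 2 contrasts with a result of Bhardwaj and Narayanan [9]: the split closure can have exponentially many facets already for $n=2$ and $k=1$.

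### 1.4 Organization of the paper

Section 2 attaches to each point a connected family of convex sets without integer points. Section 3 proves Theorem 1.4, and Section 4 proves Theorem 1.1. Theorem 1.5 and Corollary 1.6 are proved in Section 5, and Theorem 1.7 in Section 6.

We first derive Corollaries 1.2 and 1.3 from Theorem 1.1 and the identity $\triangle_3\cap\square=\mathrm R$ (see Proposition 4.2). We drop $P$ from the notation.

*Proof of Corollary 1.2.* The first equation is immediate. Let $p\in S\cap\triangle_3$ and $q\in S\cap\square$. The segment $[p,q]$ lies in the convex set $\triangle_2$, so it is covered by the closed sets $\triangle_3$ and $\square$. Being connected, it contains a point of $\triangle_3\cap\square=\mathrm R$. This point lies in $S$, and its value is at most $\max\{\varphi(p),\varphi(q)\}$. This gives "$\ge$" in the second equation, and "$\le$" is clear. ∎

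*Proof of Corollary 1.3.* All the closures involved are closed and exclude the origin, so the ratios in the first sentence are at least 1. For $0<\alpha\le1$ we have $\square\subseteq\alpha\square$ and $\triangle_3\subseteq\alpha\triangle_3$. Hence
$$\triangle_2\subseteq\alpha\square\iff\triangle_3\subseteq\alpha\square\iff\triangle_3\subseteq\alpha\mathrm R.$$
The same holds with $\triangle_3$ and $\square$ exchanged. Also, $\triangle_2\subseteq\alpha\mathrm R$ exactly when both $\triangle_3$ and $\square$ lie in $\alpha\mathrm R$. This proves the first sentence.

The equivalences also give $\rho[\triangle_3,\mathrm R]=\max\{1,\rho[\triangle_3,\square]\}$ and $\rho[\square,\mathrm R]=\max\{1,\rho[\square,\triangle_3]\}$. The worst-case values of $\rho[\triangle_3,\square]$ and $\rho[\square,\triangle_3]$ are at least $9/8$ by [3, Theorem 1.6]. Taking suprema over instances gives the last assertion. ∎

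## 2 The inequalities that separate a point

For $p\in P$, let $G(p)$ be the set of affine functions $g$ on $\mathbb R^{n+k}$ such that

- $g(p)\le0$ and $g>0$ on $\mathrm R(P)$, and
- the linear part of $g$ is positive on every nonzero recession direction of $P$.

The set $G(p)$ is convex. For $g\in G(p)$, the set
$$K_g:=\pi(\{q\in P:g(q)\le0\})$$
is nonempty, compact and convex, and it contains no integer point. Projecting the region removed by a cut is a device also used in [15] and [10].

Let $h$ be the sum of the slacks in an inequality description of $P$. Then $h\ge0$ on $P$. Since $P$ is pointed, the linear part of $h$ is positive on nonzero recession directions.

**Lemma 2.1.** *Let $Y\supseteq\mathbb Z^n$ be closed and let $p\in P$. Then $p\notin H(Y)$ if and only if $K_g\cap Y=\emptyset$ for some $g\in G(p)$.*

*Proof.* If $p\notin H(Y)$, take an affine function $g_0$ that is negative at $p$ and positive on $H(Y)$. Since $H(Y)\supseteq\mathrm R(P)$, the linear part of $g_0$ is nonnegative on the recession cone of $P$. For small $\epsilon>0$, the function $g=g_0+\epsilon h$ is as required.

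Conversely, suppose $K_g\cap Y=\emptyset$. Then $g$ is positive on the closed set $P\cap\pi^{-1}(Y)$. Its sublevel sets in $P$ are compact, so its infimum on that set is positive. Hence $g>0$ on $H(Y)$, whereas $g(p)\le0$. ∎

In particular, $B$ cuts off $p$ if and only if $K_g\subseteq\operatorname{int}B$ for some $g\in G(p)$. A small closed neighborhood of $K_g$ is lattice-free, so every $K_g$ lies in the interior of some maximal lattice-free set. Thus every point of $P\setminus\mathrm R(P)$ is cut off by some such set.

**Lemma 2.2.** *Let $g_0,g_1\in G(p)$ and $g_t:=(1-t)g_0+tg_1$. For every closed $Y\subseteq\mathbb R^n$, the set $\{t\in[0,1]:K_{g_t}\cap Y\ne\emptyset\}$ is closed.*

*Proof.* It is a projection of the closed set
$$\{(t,q)\in[0,1]\times P:g_t(q)\le0,\ \pi(q)\in Y\}.$$
This set is bounded, because $g_t(q)\le0$ implies $g_0(q)\le0$ or $g_1(q)\le0$. ∎

## 3 Points that survive all degenerate sets

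Let $K\subseteq\mathbb R^n$ be a nonempty compact convex set with no integer point. An integer point $z$ is *visible* if it is the only integer point of $\operatorname{conv}(K\cup\{z\})$. Let $V(K)$ be the set of visible points. A *free pair* consists of two distinct visible points $z,z'$ with $[z,z']\cap K=\emptyset$.

**Lemma 3.1.** *If there is a free pair, then $K$ lies in the interior of a degenerate set.*

*Proof.* Choose a free pair $z,z'$ for which $C:=\operatorname{conv}(K\cup\{z,z'\})$ has as few integer points as possible.

**Claim.** *$C\cap\mathbb Z^n=\{z,z'\}$.*

*Proof of claim.* Since $z'$ is visible, $z\notin\operatorname{conv}(K\cup\{z'\})$. So $z$ is an extreme point of $C$, and by symmetry so is $z'$. Hence $C\setminus\{z,z'\}$ is convex.

Suppose this set contains an integer point. Choose one, $w$, that minimizes the number of integer points in $\operatorname{conv}(K\cup\{w\})$. As $w$ is an extreme point of that hull, any other integer point of the hull would be a better choice. So $w$ is visible.

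Take an affine function $\ell$ with $\ell(w)=0$ and $\ell<0$ on $K$. If both $[w,z]$ and $[w,z']$ met $K$, then $\ell(z)<0$ and $\ell(z')<0$. This would give $\ell<0$ on $C$, although $w\in C$. So one of the two pairs, say $w,z$, is free. But $\operatorname{conv}(K\cup\{w,z\})\subseteq C\setminus\{z'\}$, contrary to the choice of $z,z'$. ◇

The line $L$ through $z$ and $z'$ misses $K$. Indeed, the segment $[z,z']$ misses $K$, and a point of $K$ elsewhere on $L$ would contradict the visibility of $z$ or of $z'$. So some hyperplane containing $L$ has $K$ strictly on one side.

Let $I$ be the segment $[z,z']$ prolonged by $\epsilon$ at both ends. Let $C'$ be the convex hull of $I$ and the closed $\epsilon$-neighborhood of $K$. For small $\epsilon>0$, the only integer points of $C'$ are $z$ and $z'$, and the hyperplane supports $C'$ at both. Thus $C'$ is lattice-free.

Let $B\supseteq C'$ be a maximal lattice-free set. Then $K\subseteq\operatorname{int}B$, and $z$ lies on a facet of $B$. Since $z$ is in the relative interior of $I\subseteq B$, that facet contains $I$, and hence $z'$. ∎

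**Lemma 3.2.** *If there is no free pair, then $B\cap\mathbb Z^n=V(K)$ for every maximal lattice-free set $B$ with $K\subseteq\operatorname{int}B$.*

*Proof.* If $z\in B\cap\mathbb Z^n$, then $\operatorname{conv}(K\cup\{z\})\setminus\{z\}\subseteq\operatorname{int}B$, so $z$ is visible.

Conversely, let $z$ be visible. Since $z\notin\operatorname{int}B$, some facet inequality $a^Tx\le\beta$ of $B$ has $a^Tz\ge\beta$. That facet contains an integer point $z'$, which is visible by the first part. The segment $[z,z']$ lies in $\{a^Tx\ge\beta\}$ and so misses $K$. As there is no free pair, $z=z'\in B$. ∎

*Proof of Theorem 1.4.* Let $B_0$ and $B_1$ cut off $p$. Choose $g_i\in G(p)$ with $K_{g_i}\subseteq\operatorname{int}B_i$ for $i=0,1$. Let $g_t$ be as in Lemma 2.2, and write $K_t:=K_{g_t}$. No degenerate set cuts off $p$, so by Lemmas 2.1 and 3.1 no $K_t$ has a free pair.

Fix $\tau\in[0,1]$ and a maximal lattice-free set $B$ with $K_\tau\subseteq\operatorname{int}B$. By Lemma 2.2, $K_t\subseteq\operatorname{int}B$ for all $t$ near $\tau$. For these $t$, Lemma 3.2 gives $V(K_t)=B\cap\mathbb Z^n$. So $V(K_t)$ is locally constant on $[0,1]$, and therefore constant. Hence
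$$B_0\cap\mathbb Z^n=V(K_0)=V(K_1)=B_1\cap\mathbb Z^n.\qquad∎$$

## 4 The union of the two closures

From now on $n=2$. For a pinwheel $X$, let $z^i$ be the apex of $C_i$. It is an integer point, and every $y_j$ takes the value 0 or 1 there. We note that

$$W_i\subseteq X\cup\{y_i\ge1,\ 0<y_{i-1}<1\}. \tag{2}$$

To see this, consider first a point with $y_i\ge1$. If $y_{i-1}\le0$, it lies in $C_i$. If $y_{i-1}\ge1$, then $y_{i-2}\le0$ and it lies in $C_{i-1}$. Now consider a point with $y_i\le0$. If $y_{i+1}\ge1$, it lies in $C_{i+1}$. If $y_{i+1}\le0$, then $y_{i+2}\ge1$ and it lies in $C_{i+2}$.

Every fork contains $\mathbb Z^2$. By (2), so does every pinwheel.

**Lemma 4.1.** *Let $K\subseteq\mathbb R^2$ be nonempty, compact and convex.*

1. *The interior of a Type 3 triangle (resp. quadrilateral; degenerate set) misses some 3-pinwheel (resp. 4-pinwheel; fork).*
2. *If $K$ misses a 3-pinwheel (resp. 4-pinwheel), then it lies in the interior of a Type 3 triangle (resp. quadrilateral) whose integer points are the apexes of that pinwheel.*
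3. *If $K$ misses a fork, then it lies in the interior of a Type 2 triangle, and it misses a 3-pinwheel and a 4-pinwheel.*

*Proof.* (1) We use the normal forms under affine unimodular maps from [12] and [3]. A Type 3 triangle can be written as
$$\{x:\ x_2\le\beta(1-x_1),\quad x_2\le1+\delta x_1,\quad x_2\ge-\alpha x_1\}$$
with $\beta>1$, $\delta>0$ and $0<\alpha<1$; see [3, (19)]. The 3-pinwheel of $(u,v)=(x_1,x_2)$ has the cones
$$\{x_1\ge1,\ x_1+x_2\ge1\},\qquad\{x_2\ge1,\ x_1\le0\},\qquad\{x_1+x_2\le0,\ x_2\le0\}.$$
No point of the $i$th cone satisfies the $i$th inequality strictly.

In normal form, a quadrilateral or a degenerate set $B$ contains $[0,1]^2$. In the degenerate case we may also assume $B\subseteq\{x_1\le1\}$. If $\operatorname{int}B$ met a cone of the 4-pinwheel of $(x_1,x_2)$, then the apex of that cone would be interior to $B$. So $\operatorname{int}B$ misses this pinwheel. In the degenerate case it therefore misses $W(x_1,x_2)$.

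(2) Separating $K$ strictly from $C_i$ gives a function
$$\ell_i=\lambda_i(y_i-1)-\mu_iy_{i-1},\qquad\lambda_i,\mu_i\ge0,$$
that is negative on $K$. By compactness we may take $\lambda_i,\mu_i>0$. Then $\ell_i$ vanishes at $z^i$, is positive on the rest of $C_i$, and is negative at the other apexes. So the polyhedron $\{\ell_1\le0,\dots,\ell_m\le0\}$ has $m$ edges and exactly $m$ integer points, one inside each edge. It is therefore a Type 3 triangle or a quadrilateral.

(3) Let $K$ miss $W(u,v)$. The same separation argument places $K$ in the interior of
$$T=\{u\le1,\ -au\le v\le1+bu\}$$
for some $a,b>0$. The interior of $T$ misses the fork. Its integer points with $u\le0$ are $(u,v)=(0,0)$ and $(0,1)$. They lie inside the two edges that meet at the fractional vertex with $v=a/(a+b)$. The points $(1,0)$ and $(1,1)$ lie inside the third edge. So $T$ is of Type 2.

The fork contains the 4-pinwheel of $(u,v)$, which therefore misses $K$. Next, replace $v$ by $v-\lfloor b\rfloor u$. Then $T$ keeps its form, now with $a>0$ and $0\le b<1$. The 3-pinwheel with $(y_1,y_2,y_3)=(v-u,\,u,\,1-v)$ has
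$$C_1=\{v\ge1+u,\ v\ge1\},\qquad C_2\subseteq\{u\ge1\},\qquad C_3=\{v\le0,\ u\le0\}.$$
Each of these misses $\operatorname{int}T$. ∎

Combining Lemmas 2.1 and 4.1 gives the following. For model (1), the inclusion is [3, Theorem 1.4].

**Proposition 4.2.** *We have*
$$\triangle_2(P)=\bigcap_{\text{forks }W}H(W),\qquad\triangle_3(P)=\bigcap_{\text{3-pinwheels }X}H(X),\qquad\square(P)=\bigcap_{\text{4-pinwheels }X}H(X).$$
*No degenerate set cuts off a point of $\triangle_2(P)$. Moreover, $\triangle_3(P)\cup\square(P)\subseteq\triangle_2(P)$, and hence $\triangle_3(P)\cap\square(P)=\mathrm R(P)$.*

*Proof of Theorem 1.1.* One inclusion is in Proposition 4.2. For the other, let $p\in\triangle_2(P)$. No degenerate set cuts off $p$. A Type 3 triangle contains three integer points and a quadrilateral contains four. By Theorem 1.4, $p$ cannot be cut off by sets of both kinds. ∎

## 5 A local description of the Type 2 triangle closure

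The *gates* of a pinwheel $X$ are the $m$ segments
$$E_i:=\{y_i=1,\ 0\le y_{i-1}\le1\}.$$
Their endpoints are integer points. For $m=4$, they are the sides of the parallelogram spanned by the apexes.

**Lemma 5.1.** *Let $K$ be a convex set that has no integer point and meets every gate of $X$. Then $K\cap X=\emptyset$. Moreover, if $B$ is a maximal lattice-free set with $K\subseteq\operatorname{int}B$, then every integer point of $B$ is an apex of $X$, and $B$ is not degenerate.*

*Proof.* Pick $a^i\in K\cap E_i$ for each $i$. At $a^i$ we have $y_i=1$ and $0<y_{i-1}<1$. At $a^{i+1}$ we have $y_{i+1}=1$ and $0<y_i<1$, and therefore $y_{i-1}\le0$. So $[a^i,a^{i+1}]$ contains a point $b^i\in K$ with $y_{i-1}=0$ and $y_i<1$. It follows that
$$C_i=z^i-\operatorname{cone}\{a^i-z^i,\ b^i-z^i\}.$$
Thus, for each $q\in C_i$, the apex $z^i$ is a convex combination of $q,a^i,b^i$. Unless $q=z^i$, this combination has positive weight on $a^i$ or $b^i$.

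Since $z^i\notin K$, no point of $C_i$ lies in $K$. Since $z^i\notin\operatorname{int}B$, no point of $C_i\setminus\{z^i\}$ lies in $B$. As $\mathbb Z^2\subseteq X$, all integer points of $B$ are apexes.

A degenerate $B$ contains a parallelogram with integer vertices and with one side on the boundary of $B$. This forces $m=4$, and that side is then a gate. But every gate meets $\operatorname{int}B$. ∎

**Lemma 5.2.** *If $p\in\operatorname{cap}(X)$, then for every $g\in G(p)$ the set $K_g$ misses $X$ and meets all its gates.*

*Proof.* We first show that the two properties are equivalent for $g\in G(p)$. One direction is Lemma 5.1. For the other, suppose $K_g$ misses $X$. Since $p\in H(W_i)$, the set $K_g$ meets $W_i$ for each $i$. By (2), applied to $i$ and to $i+1$, it contains a point with $y_i\ge1$ and a point with $y_i<1$. So it contains a point with $y_i=1$. That point lies in $W_i\setminus X$, and hence in $E_i$ by (2).

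As $p\notin H(X)$, some $g_0\in G(p)$ has both properties. Let $g_1\in G(p)$ be arbitrary, and let $U$ be the set of $t\in[0,1]$ for which $g_t$ has them. Lemma 2.2 applied to $X$ shows that $U$ is open in $[0,1]$. Applied to the gates, it shows that $U$ is closed. Since $0\in U$, we get $1\in U$. ∎

*Proof of Theorem 1.5.* Let $p\in\triangle_2(P)\setminus\mathrm R(P)$. By Proposition 4.2, $p\notin H(X)$ for some pinwheel $X$, and $p\in F(X)$. So $p\in\operatorname{cap}(X)$.

Conversely, let $p\in\operatorname{cap}(X)$. Then $p\notin\mathrm R(P)$. By Lemmas 5.2 and 5.1, no $K_g$ with $g\in G(p)$ lies in the interior of a degenerate set. So $p\in\triangle_2(P)$.

Finally, suppose that $p$ also lies in $\operatorname{cap}(X')$, and fix $g\in G(p)$. By Lemma 5.2, $K_g$ misses both $X$ and $X'$. By Lemma 4.1(2) and Theorem 1.4, the two pinwheels have the same apexes. A 4-pinwheel is determined by its apexes. For $m=3$, the $y_i$ are the barycentric coordinates with respect to the apexes. So the only other candidate for $X'$ comes from reversing their cyclic order, and it has the cones $\{y_i\ge1,\ y_{i+1}\le0\}$. These contain the gates of $X$, which meet $K_g$. Hence $X'=X$. ∎

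*Proof of Corollary 1.6.* Let $c$ be the linear function.

**Claim.** *If some $p\in\operatorname{cap}(X)$ has $c(p)<\operatorname{val}(\mathrm R(P))$, then $\operatorname{val}(H(X))=\operatorname{val}(\mathrm R(P))$.*

*Proof of claim.* Let $c(p)<\tau<\operatorname{val}(\mathrm R(P))$. For small $\epsilon>0$, the function $c-\tau+\epsilon h$ lies in $G(p)$. By Lemma 5.2 it is positive on $P\cap\pi^{-1}(X)$. Letting $\epsilon\to0$ gives $\operatorname{val}(H(X))\ge\tau$. As $\tau$ was arbitrary and $H(X)\supseteq\mathrm R(P)$, the claim follows. ◇

Suppose $\operatorname{val}(F(X))<\operatorname{val}(H(X))$. The points of $F(X)$ with value below $\operatorname{val}(H(X))$ lie in $\operatorname{cap}(X)$, and $\operatorname{cap}(X)\subseteq\triangle_2(P)\subseteq F(X)$. This gives the first equation, and the claim gives the second.

Conversely, a point $p\in\triangle_2(P)$ with $c(p)<\operatorname{val}(\mathrm R(P))$ lies in some $\operatorname{cap}(X)$. By the claim, $\operatorname{val}(F(X))\le c(p)<\operatorname{val}(H(X))$. ∎

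Any list of pinwheels that describes the integer hull now yields descriptions of the closures. Below, an empty intersection means $P$.

**Corollary 5.3.** *Let $\mathcal X$ be a set of pinwheels with $\mathrm R(P)=\bigcap_{X\in\mathcal X}H(X)$, and let $\mathcal X_4$ consist of its 4-pinwheels. Then*
$$\triangle_2(P)=\bigcap_{X\in\mathcal X}F(X),\qquad\square(P)=\triangle_2(P)\cap\bigcap_{X\in\mathcal X_4}H(X).$$

*Proof.* Both inclusions "$\subseteq$" follow from Proposition 4.2. For the converses it suffices to consider $p\notin\mathrm R(P)$, so that $p\notin H(X)$ for some $X\in\mathcal X$. If $p$ lies in the first right-hand side, then $p\in\operatorname{cap}(X)\subseteq\triangle_2(P)$. If it lies in the second, then $X$ is a 3-pinwheel. So $p\in\triangle_2(P)\setminus\triangle_3(P)$, and $p\in\square(P)$ by Theorem 1.1. ∎

**Example 5.4.** We merge the two examples of [3, Section 6] into one instance of (1) in which $\triangle_3(P)$ and $\square(P)$ are incomparable. Let $f=(\frac12,\frac12)$ and
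$$r^1=-r^3=(0.9,\,0.3),\qquad r^2=-r^4=(0.3,\,-0.9).$$
Let $r^5,r^6,r^7$ be the vectors from $f$ to the vertices $(\frac43,-\frac23)$, $(\frac13,\frac43)$, $(-\frac23,\frac13)$ of a Type 3 triangle $T$. The proof of [3, Theorem 6.1] shows that
$$\tfrac29(1,1,1,1,0,0,0)\in\triangle_3(P)\setminus\square(P).$$

Now let $Q$ be a quadrilateral with $f$ in its interior, and put $\psi_i=\psi_Q(r^{4+i})$ for $i=1,2,3$. The three integer points of $T$ give $2\psi_i+\psi_{i+1}\ge3$, with indices modulo 3.

The triangle $f+\frac34(T-f)$ misses the 3-pinwheel of $(x_1,x_2)$ and meets each line $y_i=1$. By (2) it meets all three gates. By Lemma 5.1 it is not contained in $\operatorname{int}Q$, so some $\psi_i\ge\frac43$. Then
$$\psi_1+\psi_2+\psi_3=\tfrac34\psi_i+\tfrac12(2\psi_{i+1}+\psi_{i+2})+\tfrac14(2\psi_{i+2}+\psi_i)\ge\tfrac{13}4.$$
Thus $\frac4{13}(0,0,0,0,1,1,1)$ lies in $\square(P)$, and it violates the cut from $T$.

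## 6 Computing the closures

We use three known algorithms, each of which runs in polynomial time.

- The facets of the integer hull of (1) can be enumerated [7, Theorem 1.5].
- The mixed integer hull of a rational polyhedron of fixed dimension can be computed [14].
- Integer programs in two variables can be solved [16].

In the next two lemmas, $P$ is as in either case of Theorem 1.7.

**Lemma 6.1.** *Given a rational inequality $g\ge0$ that is valid for $\mathrm R(P)$ but not for $P$, one can find in polynomial time a pinwheel $X$ with $g\ge0$ on $H(X)$.*

*Proof.* The set $L:=\pi(\{q\in P:g(q)<0\})$ is nonempty and has no integer point. We need a pinwheel that misses it.

First we describe $L$ by strict and weak inequalities with integer data. For fixed $k$, Fourier–Motzkin elimination does this. For (1), the given inequality can be written as $\gamma^Ts\ge1$ with $\gamma\ge0$. Compute an inequality description of the planar set
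$$f+\operatorname{conv}(\{0\}\cup\{r^j/\gamma_j:\gamma_j>0\})+\operatorname{cone}\{r^j:\gamma_j=0\}.$$
Making strict the inequalities that are not tight at $f$ gives $L$.

Replace each weak inequality $a^Tx\le\beta$ by $a^Tx<\beta+1$. The resulting strict system holds on $L$ and has no integer solution. We enlarge its solution set by the procedure of Bell [8] and Scarf [19]; see also [9, Section 3.3].

Delete inequalities as long as no integer solution appears. At most four remain, by Doignon's theorem [13] that the Helly number of $\mathbb Z^2$ is 4. Then, for each remaining inequality $a^Tx<\beta$ in turn, raise $\beta$ to the minimum of $a^Tx$ over the integer solutions of the others. This takes polynomially many integer programs in two variables. The final system defines the interior of a lattice-free polyhedron $B$ with an integer point inside each edge. So $B$ is maximal and $L\subseteq\operatorname{int}B$.

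The integer points on each edge of $B$ form an arithmetic progression, which the Euclidean algorithm finds. From these progressions we read off the type of $B$ and its normal form. The proof of Lemma 4.1(1) then gives a pinwheel that misses $\operatorname{int}B$. ∎

**Lemma 6.2.** *If $Y$ is a fork or a pinwheel, an inequality description of $H(Y)$ can be computed in polynomial time.*

*Proof.* For fixed $k$, we are computing the closed convex hull of at most four polyhedra in fixed dimension.

For (1), write $Y=\bigcup_{i=1}^4\{h_{i1}\ge0,\ h_{i2}\ge0\}$ with affine functions $h_{il}$, repeating terms or inequalities if necessary. Since $H(Y)$ has recession cone $\mathbb R^k_+$, it is described by $s\ge0$ and its valid inequalities $\gamma^Ts\ge1$ with $\gamma\ge0$. For $\lambda\in\mathbb R^8_+$ put $\ell_i=\lambda_{i1}h_{i1}+\lambda_{i2}h_{i2}$, and define
$$\Lambda:=\{\lambda\in\mathbb R^8_+:\ell_i(f)\le-1\text{ for all }i\},\qquad\gamma_j(\lambda):=\max\Big\{0,\ \max_i\big(\ell_i(f+r^j)-\ell_i(f)\big)\Big\}.$$
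Apply Farkas' lemma to each term, as in [4]. It shows that $\gamma^Ts\ge1$, with $\gamma\ge0$, is valid for $H(Y)$ if and only if $\gamma\ge\gamma(\lambda)$ for some $\lambda\in\Lambda$.

Each $\gamma_j$ is a maximum of five linear functions of $\lambda$. So at most $10k$ hyperplanes divide $\Lambda$ into pointed polyhedral cells on which $\gamma(\cdot)$ is linear. As $\gamma(\cdot)\ge0$, it is nondecreasing along the recession directions of each cell. Hence $\gamma(\lambda)$ is at least a convex combination of its values at the vertices of a cell containing $\lambda$.

The inequalities $\gamma(\lambda)^Ts\ge1$ for these vertices, together with $s\ge0$, therefore describe $H(Y)$. There are $O(k^8)$ vertices, and they can be listed in polynomial time. ∎

*Proof of Theorem 1.7.* Compute an inequality description of $\mathrm R(P)$. Apply Lemma 6.1 to each inequality that is not valid for $P$. This gives a polynomial-size set $\mathcal X$ of pinwheels with $\mathrm R(P)=\bigcap_{X\in\mathcal X}H(X)$. By Corollary 5.3, each of $\triangle_2(P)$ and $\square(P)$ is an intersection of at most $5|\mathcal X|$ sets $H(Y)$, where $Y$ is a known fork or pinwheel. Lemma 6.2 describes each of them. ∎

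## 7 Concluding remarks

In [3], Type 2 triangles are recommended as a compromise between strength and simplicity. Theorem 1.5 identifies what this choice gives up. Each point that is missed belongs to the cap of exactly one pinwheel. By Corollary 1.6, a single pinwheel closes the whole remaining gap for a given linear objective.

Our results concern the cuts derived from one fixed set of integer variables. We make no claim about the union after each closure has been intersected over several pairs of rows, although a fixed collection of cuts from other rows can be included in the set $S$ of Corollary 1.2. For $n\ge3$, Theorem 1.4 still partitions the points outside the integer hull that survive all degenerate sets. We do not know whether the parts have a finite local description like that of Theorem 1.5.
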